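\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm,nohead]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Fr}{\mathrm{Fr}}

\begin{document}
\title{Sharp convergence conditions and optimal rate of the Broyden secant-type method for constrained mixed generalized equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much smoothness the Broyden secant-type method with feasible inexact projections needs in order to converge locally under metric regularity. Let $\omega$ be a concave modulus of continuity of the derivatives and let $\theta_k<1$ be nonincreasing projection tolerances. In dimension at least two, local convergence holds for all problems with modulus $\omega$ if and only if $\sum_k\omega(\pi_k)^2<\infty$, where $\pi_k=\prod_{j<k}\max\{\theta_j,1/(j+2)\}$. For the classical Broyden method the criterion is $\sum_k\omega(1/k!)^2<\infty$, so continuous differentiability is not enough. Under the criterion, the convergence is $q$-superlinear when $\theta_k\to0$, and the error quotients are square summable when the tolerances are summable. This rate is optimal, even in the plane. We also double the known bounds on the initial matrix error and on the tolerances, show that the new bounds are optimal, and obtain linear convergence in the presence of small nondifferentiable terms.
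\end{abstract}

\noindent{\bf Keywords:} Constrained generalized equations, Broyden update, secant method, metric regularity, superlinear convergence, modulus of continuity.

\medskip
\noindent{\bf AMS subject classification:} 65K15, 49M15, 90C53.

\section{Introduction}

Generalized equations, in the sense of S.~M.~Robinson, place nonlinear systems, complementarity problems, variational inequalities and optimality conditions in a single framework; see \cite{DR,Robinson}. We consider the constrained mixed problem
\begin{equation}\label{eq:P}
\mbox{find}\quad x\in C\quad\mbox{such that}\quad 0\in H(x):=f(x)+g(x)+F(x).
\end{equation}
Here $C$ is a closed convex subset of an open set $\Omega\subseteq\R^n$, the function $f:\Omega\to\R^n$ is of class $C^1$, $g:\Omega\to\R^n$ is continuous, and $F:\R^n\rightrightarrows\R^n$ has closed graph.

For the equation $f(x)=0$, Broyden, Dennis and Mor\'e \cite{BDM} proved local $q$-superlinear convergence of Broyden's method under a H\"older condition on $f'$. For Lipschitz $f'$, Gay \cite{Gay} proved $2n$-step quadratic convergence. Error bounds of the form $(\mathrm{const}/\sqrt k)^k$ go back to Broyden \cite{Broyden} for linear systems and to Griewank \cite{Griewank} for a line search variant. Lin, Ye and Zhang \cite{LYZ} obtained such a bound with explicit constants. Josephy \cite{Josephy} extended quasi-Newton methods to generalized equations. For $g=0$, no constraints and Lipschitz $f'$, Arag\'on Artacho, Belyakov, Dontchev and L\'opez \cite{ABDL} obtained $q$-linear convergence under metric regularity, and $q$-superlinear convergence at strongly subregular solutions. Nonsmooth and constrained variants are studied in \cite{AN,ACSS}. The treatment of $g$ by divided differences comes from \cite{Catinas,GP}, and feasible inexact projections are used in \cite{GM,OF}.

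Da Silva Junior, Ferreira and Silva \cite{SFS} combined these ingredients. Their method solves
\begin{equation}\label{eq:sub}
0\in f(x_k)+g(x_k)+\big(B_k+[x_{k-1},x_k;g]\big)(y_k-x_k)+F(y_k)
\end{equation}
for $y_k$, applies Broyden's update to $B_k$, and projects $y_k$ onto $C$ with tolerance $\theta_k$. Their main theorem assumes that $f'$ is Lipschitz, that $g$ has bounded second order divided differences, that $H$ is metrically regular at a solution $x_*$ with constant $\kappa$, and that
\[
\kappa\|B_0-f'(x_*)\|<1/2,\qquad \sup\nolimits_k\theta_k<1/2 .
\]
It asserts that, from starting points near $x_*$, some generated sequence converges $q$-linearly.

We improve this theorem in three ways.
\begin{enumerate}
\item \emph{Smoothness.} The assumptions on $f'$ and $g$ are replaced by a summability condition on a modulus of continuity (Theorem~\ref{th:main}), and this condition is necessary (Theorem~\ref{th:nec}). To our knowledge, the characterization is new even for the classical Broyden method. The closest condition we know is the square-Dini condition that An \cite{An} uses as a sufficient hypothesis for a different secant method, in DC programming.
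\item \emph{Constants.} Both bounds $1/2$ are replaced by $1$, which is optimal. To reach this range under metric regularity alone, we refine the Lyusternik--Graves theorem (Theorem~\ref{th:LG}).
\item \emph{Rate.} Under the hypotheses of \cite{SFS}, and under much weaker ones, the error quotients exceed $\sqrt{\theta_k}$ by at most a square summable sequence. Square summability cannot be improved in any dimension $n\ge2$ (Theorem~\ref{th:rate}). In particular, Gay's theorem does not extend to generalized equations.
\end{enumerate}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:method} states the method, proves the convergence theorem and shows that it is sharp. Section~\ref{sec:end} contains final remarks.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_{\Fr}$ for the Frobenius norm, and $\B_t[x]$ for the closed ball with center $x$ and radius $t$. The first two coordinate vectors are $e_1,e_2$, and $d(x,S)$ is the distance from $x$ to $S$. A \emph{modulus} is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A sequence $x_k\to x_*$ converges \emph{$q$-linearly} if $\limsup_k\|x_{k+1}-x_*\|/\|x_k-x_*\|<1$, and \emph{$q$-superlinearly} if this upper limit is zero.

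\subsection{Divided Differences}

\begin{definition}
A \emph{divided difference} for $g$ assigns to all $x,y\in\Omega$ a matrix $[x,y;g]$ such that $[x,y;g](y-x)=g(y)-g(x)$.
\end{definition}

One such assignment is fixed throughout, the zero one if $g=0$. The bound $M$ on second order divided differences assumed in \cite{SFS} gives $\|[y,z;g]-[x,y;g]\|\le M\|z-x\|$ for distinct $x,y,z$. Take $x\ne y$ and $x'\ne y'$ in a ball of radius $t$ contained in $\Omega$, and two further points $p\neq q$ in that ball. Passing from $[x,y;g]$ through $[y,p;g]$ to $[p,q;g]$, and likewise from $[x',y';g]$, we get
\begin{equation}\label{eq:M}
\|[x,y;g]-[x',y';g]\|\le 8Mt .
\end{equation}
Hence that assumption forces $g$ to have a locally Lipschitz derivative, and \eqref{eq:M} extends to coinciding points with $[x,x;g]=g'(x)$. Our assumption on $g$ will be weaker.

\subsection{Set-valued mappings}

\begin{definition}
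Let $0\in H(x_*)$. The mapping $H$ is \emph{metrically regular} at $x_*$ for $0$ with constants $\kappa,a,b>0$ if $\B_a[x_*]\subset\Omega$ and
\begin{equation}\label{eq:MR}
d(x,H^{-1}(w))\le\kappa\, d(w,H(x)),\qquad x\in\B_a[x_*],\quad w\in\B_b[0].
\end{equation}
It is \emph{strongly} metrically regular if, moreover, $H^{-1}(w)\cap\B_a[x_*]$ is a singleton for each $w\in\B_b[0]$.
\end{definition}

For $H$ as in \eqref{eq:P}, the part of the graph lying over $\B_a[x_*]$ is closed.

\section{The Broyden Secant-Type Method}\label{sec:method}

We first recall the inexact projection used in \cite{OF,SFS}.

\begin{definition}
For $y\in\R^n$, $x\in C$ and $\theta\ge0$, the set of \emph{feasible inexact projections} is
\[
P_C(y,x,\theta):=\{w\in C:\ \langle y-w,z-w\rangle\le\theta\|y-x\|^2\ \mbox{ for all } z\in C\}.
\]
\end{definition}

This set contains the exact projection of $y$. The next estimate is a variant of \cite[Lemma~1]{OF}, with $\sqrt\theta$ in place of $\sqrt{2\theta}$.

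\begin{lemma}\label{le:proj}
If $x_*\in C$ and $w\in P_C(y,x,\theta)$, then $\|w-x_*\|\le\|y-x_*\|+\sqrt\theta\,\|y-x\|$.
\end{lemma}
\begin{proof}
Taking $z=x_*$ gives $\|w-x_*\|^2\le\|y-x_*\|\,\|w-x_*\|+\theta\|y-x\|^2$. Solving this quadratic inequality proves the claim.
\end{proof}

\begin{algorithm}\label{alg}{\bf (Inexact Broyden secant-type method \cite{SFS})}
\begin{description}
\item[Step 0] Choose $x_{-1},x_0\in C$, a matrix $B_0$ and tolerances $\theta_k\ge0$. Put $k=0$.
\item[Step 1] If $0\in H(x_k)$, stop. Otherwise find a solution $y_k$ of \eqref{eq:sub} and put
\[
s_k:=y_k-x_k,\qquad z_k:=f(y_k)-f(x_k),\qquad B_{k+1}:=B_k+\frac{(z_k-B_ks_k)s_k^\top}{\|s_k\|^2}.
\]
\item[Step 2] Put $x_{k+1}=y_k$ if $y_k\in C$. Otherwise take any $x_{k+1}\in P_C(y_k,x_k,\theta_k)$.
\item[Step 3] Increase $k$ by one and go to Step 1.
\end{description}
\end{algorithm}

In \cite{SFS}, Step 2 is carried out by the conditional gradient method. Our analysis does not depend on that choice. In terms of the model error
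\[
h_k(y):=f(x_k)+g(x_k)+\big(B_k+[x_{k-1},x_k;g]\big)(y-x_k)-f(y)-g(y),
\]
subproblem \eqref{eq:sub} reads $0\in H(y_k)+h_k(y_k)$. Since $h_k(x_k)=0$, we have $s_k\neq0$ in Step 1.

\subsection{Convergence analysis}

We start with a perturbation theorem. The first bound in \eqref{eq:LG} is the usual Lyusternik--Graves estimate \cite{DR}. The second involves the perturbation at the new solution, which is the quantity controlled by Broyden's update. It does not follow directly from \eqref{eq:MR}, because $x_*$ need not be the zero of $H$ nearest to that solution. The proof steers a residual along a segment, in the spirit of Blackwell's approachability argument \cite{Blackwell}.

\begin{theorem}\label{th:LG}
Let $H$ be metrically regular at $x_*$ for $0$ with constants $\kappa,a,b$. Let $0<\alpha\le\min\{a,\kappa b\}$ and $0<\lambda<1$. Suppose that $h:\B_\alpha[x_*]\to\R^n$ is Lipschitz with constant $\lambda/\kappa$ and that $\kappa\|h(x_*)\|<(1-\lambda)\alpha$. Then there is $y\in\B_\alpha[x_*]$ with $0\in H(y)+h(y)$ and
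\begin{equation}\label{eq:LG}
\|y-x_*\|\le\min\Big\{\frac{\kappa\|h(x_*)\|}{1-\lambda},\ \frac{\kappa\|h(y)\|}{\sqrt{1-\lambda^2}}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
We may assume $m:=\|h(x_*)\|>0$, since otherwise $y=x_*$ works. Put $p:=-h(x_*)/m$ and $Q:=I-pp^\top$. For an integer $N>2/(1-\lambda)$, put
\[
\eta:=N^{-2},\qquad \ell_N:=\frac{m+2\eta}{1-\lambda-2/N},
\]
and take $N$ so large that $\kappa(\ell_N+\eta)<\alpha$.

Starting from $(v_0,w_0):=(x_*,0)$, we construct points $(v_j,w_j)$ of the graph of $H$ with $\|v_j-x_*\|\le\kappa j\eta$ and $\|w_j\|\le j\eta$. Let $\zeta_j:=w_j+h(v_j)$, and stop if $\langle p,\zeta_j\rangle\ge0$. Otherwise put
\[
q_j:=NQ\zeta_j,\qquad w_{j+1}:=w_j+\eta\,\frac{p-q_j}{\|p-q_j\|},
\]
and choose $v_{j+1}\in H^{-1}(w_{j+1})$ with $\|v_{j+1}-v_j\|\le\kappa\eta$. By \eqref{eq:MR} and closedness, this choice is possible whenever $\kappa(j+1)\eta<\alpha$.

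Write $\Delta$ for increments from $j$ to $j+1$. We have $\|\Delta\zeta-\Delta w\|\le\lambda\eta$, and hence $\|\Delta\zeta\|\le2\eta$. Thus $V_j:=\frac N2\|Q\zeta_j\|^2$ satisfies $\Delta V\le\langle q_j,\Delta\zeta\rangle+2\eta/N$. Since $\|p-q_j\|=\sqrt{1+\|q_j\|^2}$, it follows that
\begin{align*}
\langle p,\Delta\zeta\rangle-\Delta V&\ge\langle p-q_j,\Delta\zeta\rangle-2\eta/N\ge(1-\lambda-2/N)\eta,\\
\langle p,\Delta w\rangle-\Delta V&\ge\Big(\sqrt{1+\|q_j\|^2}-\lambda\|q_j\|-2/N\Big)\eta\ge\big(\sqrt{1-\lambda^2}-2/N\big)\eta .
\end{align*}
The last step is the Cauchy--Schwarz inequality. Now $V_0=0$ and $\langle p,\zeta_0\rangle=-m$, and the stopping rule gives $\langle p,\zeta_j\rangle\le2\eta$ at every index reached. Summing, we obtain for these indices
\begin{equation}\label{eq:steer}
V_j+(1-\lambda-2/N)j\eta\le m+2\eta,\qquad \big(\sqrt{1-\lambda^2}-2/N\big)j\eta\le\|w_j\|.
\end{equation}
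In particular $j\eta\le\ell_N$. So the next step is always possible, and the construction stops at some index $J$. By \eqref{eq:steer} and the stopping rule,
\[
\|\zeta_J\|^2\le4\eta^2+\frac{2(m+2\eta)}N,\qquad
\|v_J-x_*\|\le\kappa\min\Big\{\ell_N,\frac{\|w_J\|}{\sqrt{1-\lambda^2}-2/N}\Big\}.
\]
Let $(y,w)$ be a cluster point of $(v_J,w_J)$ as $N\to\infty$. Then $w\in H(y)$, $w+h(y)=0$, and \eqref{eq:LG} holds.
\end{proof}

In the rest of this subsection $x_*\in C$ solves \eqref{eq:P}, and we assume the following for a modulus $\omega$ and constants $\nu\ge0$ and $\kappa,a,b>0$.
\begin{itemize}
\item[\bf(H0)] $\|f'(x)-f'(x_*)\|\le\omega(\|x-x_*\|)$ for all $x\in\B_a[x_*]$.
\item[\bf(H1)] $\|[x,y;g]-[x',y';g]\|\le\nu+\omega(t)$ for all $t\le a$ and $x,y,x',y'\in\B_t[x_*]$.
\item[\bf(H2)] $H$ is metrically regular at $x_*$ for $0$ with constants $\kappa,a,b$.
\end{itemize}
By \eqref{eq:M}, the assumptions of \cite{SFS} imply these with $\nu=0$ and a linear $\omega$. A positive $\nu$ permits a kink at the solution. For instance, $g(x)=\frac\nu2|x|$, taken componentwise, has diagonal divided differences satisfying (H1).

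The next result rests on the classical orthogonal decomposition of Broyden's update \cite{Broyden,BDM}. Only the squares of the secant errors enter it. Put
\[
E_k:=B_k-f'(x_*),\qquad u_k:=\frac{s_k}{\|s_k\|},\qquad d_k:=\frac{z_k-f'(x_*)s_k}{\|s_k\|}.
\]

\begin{proposition}\label{pr:update}
After $k$ iterations of Algorithm~\ref{alg},
\[
\|E_k\|^2\le\|E_0\|^2+\sum_{j<k}\|d_j\|^2,\qquad
\sum_{j<k}\|E_ju_j\|^2\le\|E_0\|_{\Fr}^2+\sum_{j<k}\|d_j\|^2 .
\]
\end{proposition}
\begin{proof}
From $E_{j+1}=E_j(I-u_ju_j^\top)+d_ju_j^\top$ we get
\[
E_{j+1}E_{j+1}^\top+(E_ju_j)(E_ju_j)^\top=E_jE_j^\top+d_jd_j^\top .
\]
Taking largest eigenvalues gives $\|E_{j+1}\|^2\le\|E_j\|^2+\|d_j\|^2$. Taking traces and summing gives the second inequality.
\end{proof}

The errors need not decrease in the first iterations, so we shall control them by the following lemma.

\begin{lemma}\label{le:prod}
Let $(\rho_k)$ be nonincreasing with $1/(k+2)\le\rho_k<1$, let $\pi_k:=\prod_{j<k}\rho_j$, and let $G\ge0$. There is $D\ge1$ such that
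\[
\prod_{j<k}(\sqrt{\rho_j}+\beta_j)\le D\,\pi_{\lfloor k/5\rfloor}
\]
for every $k$ and all $\beta_j\ge0$ with $\sum_{j<k}\beta_j^2\le G^2$.
\end{lemma}
\begin{proof}
For $j<k$ we have $\sqrt{\rho_j}+\beta_j\le\rho_j^{1/4}\big(1+(k+1)^{1/4}\beta_j\big)$. Since $\sum_{j<k}\beta_j\le G\sqrt k$ and $\pi_k\le\rho_0^k$, the product is at most
\[
\pi_k^{1/4}e^{G(k+1)^{3/4}}\le D\pi_k^{1/5},\qquad D:=\sup_{i\ge0}\rho_0^{i/20}e^{G(i+1)^{3/4}}<\infty .
\]
Finally, $\pi_k\le\pi_{\lfloor k/5\rfloor}^5$ by monotonicity.
\end{proof}

Given $\lambda\in(0,1)$, we call a solution $y_k$ of \eqref{eq:sub} \emph{admissible} if
\begin{equation}\label{eq:adm}
\|y_k-x_*\|\le\min\Big\{\frac{\lambda\|x_k-x_*\|}{1-\lambda},\ \frac{\kappa\|h_k(y_k)\|}{\sqrt{1-\lambda^2}}\Big\}.
\end{equation}
Some selection is unavoidable, since $H$ may have other zeros near $x_*$. At an isolated zero, admissibility is automatic, as part (iv) of our main theorem shows.

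\begin{theorem}\label{th:main}
Assume {\rm(H0)--(H2)}. Let $\delta\ge0$ and $\lambda\in(0,1)$, and define
\[
c:=\frac{2\kappa}{(1-\lambda)\sqrt{1-\lambda^2}},\quad \gamma_k:=\sqrt{\theta_k}+c\nu,\quad
\rho_k:=\max\Big\{\sup_{j\ge k}\gamma_j^2,\frac1{k+2}\Big\},\quad \pi_k:=\prod_{j<k}\rho_j .
\]
Suppose that $\kappa(\delta+\nu)<\lambda$, $\sup_k\gamma_k<1$ and
\begin{equation}\label{eq:D}
\sum_{k=0}^\infty\omega(\pi_k)^2<\infty .
\end{equation}
Then for every $\varepsilon>0$ there are $0<\tau<\alpha\le\varepsilon$ such that the following holds for all $x_{-1},x_0\in C\cap\B_\tau[x_*]$ and all $B_0$ with $\|B_0-f'(x_*)\|\le\delta$.
\begin{itemize}
\item[\rm(i)] Whichever admissible solutions and inexact projections were chosen earlier, subproblem \eqref{eq:sub} has an admissible solution. Every run with admissible solutions stays in $\B_\alpha[x_*]$, and either stops at a solution of \eqref{eq:P} or converges to $x_*$.
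\item[\rm(ii)] Put $\Gamma:=c\|B_0-f'(x_*)\|_{\Fr}+\varepsilon$. For every such run there are $\beta_k\ge0$ with $\sum_k\beta_k^2\le\Gamma^2$ and
\begin{equation}\label{eq:q}
\|x_{k+1}-x_*\|\le(\gamma_k+\beta_k)\|x_k-x_*\| .
\end{equation}
In particular, the convergence is $q$-linear and, for $k\ge1$,
\begin{equation}\label{eq:r}
\|x_k-x_*\|\le\Big(\frac1k\sum_{j<k}\gamma_j+\frac\Gamma{\sqrt k}\Big)^k\|x_0-x_*\| .
\end{equation}
\item[\rm(iii)] Let $\nu=0$ and let the run be infinite. If $\theta_k\to0$, it converges $q$-superlinearly. If $\sum_k\theta_k<\infty$, then
\begin{equation}\label{eq:l2}
\sum_{k=0}^\infty\frac{\|x_{k+1}-x_*\|^2}{\|x_k-x_*\|^2}<\infty .
\end{equation}
\item[\rm(iv)] If $x_*$ is isolated in $H^{-1}(0)$, every solution of \eqref{eq:sub} in $\B_\alpha[x_*]$ is admissible. If $H$ is strongly metrically regular at $x_*$ for $0$, there is exactly one such solution, so the run is determined by the rule used in Step 2.
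\end{itemize}
\end{theorem}
\begin{proof}
Choose $\eta>0$ and then $\alpha>0$ such that
\[
\kappa(\delta+\nu+3\eta)\le\lambda,\qquad 3c\eta\le\varepsilon,\qquad \alpha\le\min\{a/3,\kappa b,\varepsilon\},\qquad\omega(\alpha)\le\eta .
\]
If $x_*$ is isolated in $H^{-1}(0)$, require also that $H^{-1}(0)\cap\B_{2\alpha}[x_*]=\{x_*\}$. Let $D$ be given by Lemma~\ref{le:prod} for $G:=c(\sqrt n\,\delta+3\eta)$, and define the nonincreasing radii
\[
R_k:=\frac{D\tau}{1-\lambda}\,\pi_{\lfloor k/5\rfloor}\quad(k\ge0),\qquad R_{-1}:=R_0 .
\]
By \eqref{eq:D} and dominated convergence, we can fix $\tau>0$ so small that
\begin{equation}\label{eq:tau}
R_0<\alpha,\qquad\sum_{k\ge-1}\omega(R_k)^2\le\eta^2 .
\end{equation}
Write $r_k:=\|x_k-x_*\|$ and $\beta_k:=c\big(\|E_ku_k\|+2\omega(R_{k-1})\big)$.

We argue by induction. Suppose that $k$ iterations have been made with admissible solutions, that \eqref{eq:q} holds for each of them, and that
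\begin{equation}\label{eq:ind}
r_j\le(1-\lambda)R_j,\qquad -1\le j\le k .
\end{equation}
This is true for $k=0$. Assume that the algorithm does not stop at $x_k$.

For $j<k$, \eqref{eq:adm} and \eqref{eq:ind} give $x_j,y_j\in\B_{R_j}[x_*]$, so $\|d_j\|\le\omega(R_j)$ by (H0). Proposition~\ref{pr:update} and \eqref{eq:tau} then yield $\|E_k\|\le\delta+\eta$. For $y,y'\in\B_\alpha[x_*]$ we have
\begin{align*}
h_k(y)-h_k(y')={}&E_k(y-y')-\big(f(y)-f(y')-f'(x_*)(y-y')\big)\\
&+\big([x_{k-1},x_k;g]-[y',y;g]\big)(y-y').
\end{align*}
Hence $h_k$ is Lipschitz on $\B_\alpha[x_*]$ with constant $\delta+\eta+\nu+2\omega(\alpha)\le\lambda/\kappa$. As $h_k(x_k)=0$, we get $\kappa\|h_k(x_*)\|\le\lambda r_k<(1-\lambda)\alpha$. Theorem~\ref{th:LG} therefore provides an admissible solution.

Let $y_k$ be any admissible solution. Then $y_k\in\B_{R_k}[x_*]$, $\|d_k\|\le\omega(R_k)$ and $\|s_k\|\le r_k/(1-\lambda)$. Moreover,
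\[
h_k(y_k)=\|s_k\|(E_ku_k-d_k)+\big([x_{k-1},x_k;g]-[x_k,y_k;g]\big)s_k ,
\]
so (H1) with $t=R_{k-1}$ gives $\|h_k(y_k)\|\le(\nu+\beta_k/c)\|s_k\|$. The second bound in \eqref{eq:adm} now yields $\|y_k-x_*\|\le\frac12(c\nu+\beta_k)r_k$. By Lemma~\ref{le:proj} and $\theta_k<1$, in either case of Step 2,
\[
r_{k+1}\le\|y_k-x_*\|+\sqrt{\theta_k}\,\|s_k\|\le2\|y_k-x_*\|+\sqrt{\theta_k}\,r_k\le(\gamma_k+\beta_k)r_k .
\]
This is \eqref{eq:q}. Proposition~\ref{pr:update}, \eqref{eq:tau} and Minkowski's inequality give
\begin{equation}\label{eq:beta}
\Big(\sum_{j\le k}\beta_j^2\Big)^{1/2}\le c\big(\|E_0\|_{\Fr}+3\eta\big)\le\min\{G,\Gamma\}.
\end{equation}
Since $\gamma_j\le\sqrt{\rho_j}$, Lemma~\ref{le:prod} shows that
\[
r_{k+1}\le\tau\prod_{j\le k}(\gamma_j+\beta_j)\le(1-\lambda)R_{k+1}.
\]
This completes the induction. As $R_k\to0$, part (i) follows.

Inequality \eqref{eq:r} follows from \eqref{eq:q}, \eqref{eq:beta}, the arithmetic--geometric mean inequality and $\sum_{j<k}\beta_j\le\Gamma\sqrt k$. The remaining claims in (ii) and (iii) follow from \eqref{eq:q}, because $(\beta_k)$ is square summable.

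To prove (iv), let $x_*$ be isolated and let $y\in\B_\alpha[x_*]$ solve \eqref{eq:sub}. By the choice of $\alpha$ and \eqref{eq:MR},
\[
\|y-x_*\|=d(y,H^{-1}(0))\le\kappa\|h_k(y)\|\le\lambda\|y-x_*\|+\lambda r_k .
\]
This implies \eqref{eq:adm}, and also $\kappa\|h_k(y)\|\le\lambda r_k/(1-\lambda)<\kappa b$. Under strong regularity $x_*$ is isolated. If $y'\in\B_\alpha[x_*]$ is also a solution, it is the only point of $H^{-1}(-h_k(y'))$ in $\B_a[x_*]$. Since $3\alpha\le a$, we get
\[
\|y-y'\|=d\big(y,H^{-1}(-h_k(y'))\big)\le\kappa\|h_k(y)-h_k(y')\|\le\lambda\|y-y'\|,
\]
so $y=y'$.
\end{proof}

\begin{remark}
Since $\pi_k\le\rho_0^k$, condition \eqref{eq:D} always follows from the square-Dini condition $\int_0^1\omega(t)^2\,dt/t<\infty$. The two are equivalent for a constant positive tolerance. If $\nu=0$ and $\theta_k\le1/(k+2)$, then \eqref{eq:D} becomes the weaker condition
\[
\sum\nolimits_k\omega(1/k!)^2<\infty .
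\]
For example, let $\omega(t)=(\log\frac1t)^{-1/2}(\log\log\frac1t)^{-p}$ near zero. The first condition holds exactly for $p>1/2$, and the second exactly for $p>0$.
\end{remark}

\begin{remark}
Under the smoothness assumptions of \cite{SFS} we have $\nu=0$, and \eqref{eq:D} holds. Theorem~\ref{th:main} then applies as soon as
\begin{equation}\label{eq:one}
\kappa\|B_0-f'(x_*)\|<1,\qquad\sup\nolimits_k\theta_k<1 .
\end{equation}
If $\kappa\|B_0-f'(x_*)\|<1/2$, we may take $\lambda<1/2$. By \eqref{eq:adm}, a run with exact projections then contracts from the first step and stays in $\B_\tau[x_*]$, as in \cite{SFS}.
\end{remark}

\subsection{Sharpness}

We show that \eqref{eq:one}, \eqref{eq:D} and \eqref{eq:l2} cannot be improved. Throughout, $g=0$ and $x_*=0$.

\begin{example}
Let $n=1$ and $F\equiv\{0\}$. For $f(x)=x$ and $B_0=0$ we have $\kappa\|B_0-f'(0)\|=1$, and \eqref{eq:sub} has no solution when $x_0\ne0$.

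Next take $f(x)=x+x^2$, $C=[0,1]$, $B_0=1$, $\theta_k\equiv1$ and $x_0=x\in(0,1)$. Then $y_0=-x^2\in(-x,0)$. Suppose that $x_k=x$ and $y_k\in(-x,0)$. Since $(y_k-x)(z-x)\le(x-y_k)^2$ for $z\in C$, we may take $x_{k+1}=x$. Then $B_{k+1}=1+x+y_k$ and $y_{k+1}=xy_k/(1+x+y_k)\in(-x,0)$. So the iterates never move. Thus neither inequality in \eqref{eq:one} can be relaxed to allow equality.
\end{example}

For a concave modulus $\omega$, let $\mathcal F_\omega$ be the class of $C^1$ maps $f:\R^n\to\R^n$ with
\[
f(0)=0,\qquad f'(0)=I,\qquad\|f'(x)-f'(y)\|\le\omega(\|x-y\|)\quad\mbox{for all }x,y .
\]
With $F\equiv\{0\}$, every such map satisfies (H0)--(H2) with $\nu=0$ and is strongly metrically regular at $0$ for $0$.

\begin{lemma}\label{le:interp}
There is $c_0>0$ with the following property. Let $\omega$ be a concave modulus, and let $p_i\ne0$ and $q_i$, $i\ge0$, be vectors with
\[
\|p_{i+1}\|\le\|p_i\|/2,\qquad\|q_i-p_i\|\le c_0\|p_i\|\,\omega(\|p_i\|).
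\]
Then some $f\in\mathcal F_\omega$ satisfies $f(p_i)=q_i$ and $f'(p_i)=I$ for all $i$, and $f(x)=x$ outside the balls $\B_{\|p_i\|/4}[p_i]$.
\end{lemma}
\begin{proof}
Fix a smooth function $\chi$, supported in $\B_{1/4}[0]$ and equal to $1$ near $0$. Let $L_\chi$ bound its first and second derivatives, and put $c_0:=1/(4L_\chi)$. The maps $\varphi_i(x):=\chi\big((x-p_i)/\|p_i\|\big)(q_i-p_i)$ have disjoint supports, and $\|\varphi_i'\|\le\omega(\|p_i\|)/4\to0$. So $f(x):=x+\sum_i\varphi_i(x)$ is $C^1$ and has the required values and derivatives at $0$ and at the $p_i$. By concavity and monotonicity of $\omega$,
\[
\|\varphi_i'(x)-\varphi_i'(y)\|\le\tfrac12\,\omega(\|p_i\|)\min\{1,\|x-y\|/\|p_i\|\}\le\tfrac12\,\omega(\|x-y\|).
\]
For given $x,y$, at most two of these differences are nonzero. Hence $f\in\mathcal F_\omega$.
\end{proof}

\begin{theorem}\label{th:nec}
Let $n\ge2$, let $\omega$ be a concave modulus, and let $(\theta_k)\subset[0,1)$ be nonincreasing. Put $\rho_k:=\max\{\theta_k,1/(k+2)\}$ and $\pi_k:=\prod_{j<k}\rho_j$, and suppose that $\sum_k\omega(\pi_k)^2=\infty$. Then there are $f\in\mathcal F_\omega$ and a closed convex set $C\ni0$ with the following property. For $F\equiv\{0\}$, every neighborhood of $0$ contains a run of Algorithm~\ref{alg} that starts with $B_0=f'(0)=f'(x_0)$ and reaches a subproblem with no solution.

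If $\sum_k\omega(1/k!)^2=\infty$, one can take $C=\R^n$, so that the algorithm is the classical Broyden method.
\end{theorem}
\begin{proof}
In an arbitrarily small ball about $0$ we shall construct finitely many pairs $(x_k,f_k)$, $0\le k<N$, that satisfy the inequalities of Lemma~\ref{le:interp}. We also specify finitely many nonzero \emph{extra points} outside the balls $\B_{\|x_k\|/4}[x_k]$, $k<N$. The run will break down whenever $f(x_k)=f_k$ for $k<N$ and $f(x)=x$ at the extra points.

This suffices. Indeed, repeat the construction infinitely often, each time in a ball whose radius is less than half the norm of every point used before. Lemma~\ref{le:interp} then gives one $f$ for all these runs. All vectors below lie in the span of $e_1,e_2$, and all matrices act as the identity on its orthogonal complement, so we use two coordinates.

\medskip\noindent\emph{Case 1: $\sum_k\omega(1/k!)^2=\infty$.} Take $C=\R^n$. We use cycles of three steps, each of which adds a small shear to $B_k^{-1}$.

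Put $b_m:=\epsilon\,\omega((m!)^{-4})$, where $\epsilon>0$ depends only on $c_0$ and is fixed below. Since $(m!)^4\le(4m)!$ and $\omega$ is monotone, $\sum_m b_m^2=\infty$. The terms with $b_m<1/m$ have a finite sum of squares. Let $m_0<m_1<\cdots$ be all the indices beyond some large number for which $b_m\ge1/m$, and put
\[
t_i:=b_{m_i},\qquad\sigma_0:=((m_0-1)!)^{-4}.
\]
Then $(t_i)$ is nonincreasing, $\sum_it_i^2=\infty$, and $t_0,\sigma_0$ are as small as we wish. All constants in $O(\cdot)$ below are absolute.

For $t=t_i$, define
\[
v_0=v_3=e_1,\quad v_1=e_1+te_2,\quad v_2=e_1-te_2,\qquad
\mu_1=t,\quad\mu_2=\frac t{1+t+t^3},\quad\mu_3=\frac{-2t}{1+2t}.
\]
Starting from $s_0:=\sigma_0e_1$, put
\[
\sigma_{3i+j}:=\mu_j\|v_{j-1}\|^2\sigma_{3i+j-1},\qquad s_{3i+j}:=\sigma_{3i+j}v_j,\qquad j=1,2,3 .
\]
For $i=\lfloor k/3\rfloor$ we have $t_i/2\le|\sigma_{k+1}/\sigma_k|\le3t_i$. Also $(t_i/2)^3\ge m_i^{-4}$ once $m_0\ge8$. By induction $|\sigma_{3i+3}|\ge(m_i!)^{-4}$, and therefore
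\begin{equation}\label{eq:t}
t_i\le\epsilon\,\omega(|\sigma_k|),\qquad i=\lfloor k/3\rfloor .
\end{equation}

Following the known product form of the inverse Broyden matrices \cite[Chapter~7]{Kelley}, define
\begin{equation}\label{eq:W}
W_0:=I,\qquad W_{k+1}:=\Big(I+\frac{s_{k+1}s_k^\top}{\|s_k\|^2}\Big)W_k,\qquad B_k:=W_k^{-1},\qquad f_k:=-B_ks_k .
\end{equation}
The factors are invertible because $\|s_{k+1}\|<\|s_k\|$. From \eqref{eq:W} we get $B_{k+1}=B_k+f_{k+1}s_k^\top/\|s_k\|^2$, which is Broyden's update for $z_k=f_{k+1}-f_k$.

The three factors of a cycle are $T_j=I+\mu_jv_jv_{j-1}^\top$. Applied in turn, they act as follows:
\begin{align*}
e_1&\mapsto(1+t,\,t^2)\mapsto(1+2t,\,0)\mapsto e_1,\\
e_2&\mapsto e_2\mapsto(\mu_2t,\,1-\mu_2t^2)\mapsto\big(\mu_2(t-\mu_3),\,1-\mu_2t^2\big).
\end{align*}
Thus
\[
T_3T_2T_1=\begin{pmatrix}1&3t^2+O(t^3)\\0&1+O(t^3)\end{pmatrix}.
\]
Let $J$ be the first index with $\sum_{i<J}t_i^2\ge1$. Since $\sum_{i<J}t_i^3=O(t_0)$,
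\begin{equation}\label{eq:shear}
W_{3i}=\begin{pmatrix}1&3\sum_{j<i}t_j^2+O(t_0)\\0&1+O(t_0)\end{pmatrix},\qquad i\le J .
\end{equation}

Put $N:=3J+1$. Keep $s_0,\dots,s_{N-1}$, and replace the next step by $s_N:=t_J\sigma_{3J}u$, where $u$ is a unit vector. Define $W_N,B_N,f_N$ by \eqref{eq:W}. By \eqref{eq:shear},
\[
u^\top W_Nu=1+3\langle u,e_1\rangle\langle u,e_2\rangle+O(t_0).
\]
This is a continuous function of $u$ that takes both signs on the unit circle. Fix $u$ with $u^\top W_Nu=0$. Define $x_0,\dots,x_{N+1}$ by
\[
x_N:=f_N,\qquad x_{k+1}-x_k=s_k\quad(0\le k\le N).
\]
The extra points are $x_N$ and $x_{N+1}$.

If $f$ takes the prescribed values, the algorithm started at $x_0$ generates exactly these points, since $B_ks_k=-f(x_k)\ne0$ for $k\le N$. In the last update $z_N=s_N$, so $B_{N+1}=B_N+(u-B_Nu)u^\top$. Consequently
\[
u^\top W_NB_{N+1}=0,\qquad u^\top W_Nf(x_{N+1})=u^\top W_N(f_N+s_N)=-u^\top s_N\ne0 .
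\]
Hence $x_{N+1}\neq 0$, and the equation $B_{N+1}s=-f(x_{N+1})$ has no solution.

It remains to check the interpolation conditions. Let $k<N$ and $i=\lfloor k/3\rfloor$. By \eqref{eq:shear}, the matrices $B_0,\dots,B_N$ are bounded by an absolute constant and $B_{3i}e_1=e_1$. We also have $B_k=B_{3i}(I+O(t_i))$ and $s_k=\sigma_k(e_1+O(t_i))$. Since the steps decrease geometrically, $\|x_{k+1}\|=O(\|s_{k+1}\|)=O(t_i|\sigma_k|)$. Therefore
\[
f_k=-\sigma_k\big(e_1+O(t_i)\big),\qquad x_k=-\sigma_k\big(e_1+O(t_i)\big).
\]
For small $t_0$ this gives $\|x_k\|\ge|\sigma_k|/2$ and $\|x_{k+1}\|\le\|x_k\|/2$. Likewise $\|x_{N+1}\|\le\|x_{N-1}\|/2$, so both extra points lie outside the balls. By \eqref{eq:t} and concavity,
\[
\|f_k-x_k\|=O(t_i|\sigma_k|)=O\big(\epsilon\|x_k\|\,\omega(\|x_k\|)\big).
\]
Taking for $\epsilon$ a small absolute multiple of $c_0$ finishes this case.

\medskip\noindent\emph{Case 2: $\sum_k\omega(1/k!)^2<\infty$.} Take $C:=\{x:|\langle x,e_2\rangle|\le\langle x,e_1\rangle\}$. Here the projections slow the iterates down while $B_k$ drifts to a singular matrix. For arbitrarily small $\sigma_0\in(0,1)$, put
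\[
\epsilon:=\min\{c_0/5,1/11\},\qquad\sigma_{k+1}:=\tfrac14\sqrt{\theta_k}\,\sigma_k,\qquad b_k:=\epsilon\min\{\sqrt{\theta_k},\omega(\sigma_k)\}.
\]

We claim that $\sum_kb_k^2=\infty$. Let $K:=\{k\ge1:\theta_k\ge1/(k+2)\}$, and fix an integer $m\ge2$ with $\rho_0^{m-1}\le\sigma_0/(4e)$. For $k\ge1$ outside $K$ we have $\pi_{mk}\le(k+2)^{-k}\le1/k!$. By monotonicity $\sum_k\omega(\pi_{mk})^2=\infty$, and so
\begin{equation}\label{eq:K}
\sum_{k\in K}\omega(\pi_{mk})^2=\infty .
\end{equation}
In particular $K$ is infinite, and all $\theta_k,\sigma_k,b_k$ are positive. For $k\in K$ and $j<k$ we have $\theta_j\ge\rho_j(j+2)/(k+2)$. Using $(k+1)!\ge e^{-k}(k+2)^k$, we obtain
\[
\sigma_k\ge\sigma_04^{-k}\prod_{j<k}\theta_j\ge\sigma_0(4e)^{-k}\pi_k\ge\rho_0^{(m-1)k}\pi_k\ge\pi_{mk}.
\]
If $\sum_kb_k^2$ were finite, monotonicity would give $kb_k^2\to0$. For large $k\in K$ we would then have $b_k=\epsilon\,\omega(\sigma_k)\ge\epsilon\,\omega(\pi_{mk})$, contradicting \eqref{eq:K}. This proves the claim.

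As $(b_k)$ is nonincreasing, we can choose $J$ and $0<t_i\le b_{2i+1}$ with $2\sum_{i<J}t_i^2=1$. Put $N:=2J$, $\phi_{2i}:=t_i$ and $\phi_{2i+1}:=-t_i$, so that $|\phi_k|\le b_k$. With $B_0:=I$, define for $k<N$
\begin{gather*}
v_k:=e_1+\phi_ke_2,\qquad s_k:=-\sigma_kv_k,\qquad y_k:=\sigma_k\phi_k\|v_k\|^2e_2,\qquad x_k:=y_k-s_k,\\
f_k:=-B_ks_k,\qquad B_{k+1}:=B_k+\frac{y_ks_k^\top}{\|s_k\|^2}=B_k-\phi_ke_2v_k^\top .
\end{gather*}
The extra points are $y_0,\dots,y_{N-1}$ and $x_N:=\sigma_N(e_1+\epsilon e_2)$. If $f$ takes the prescribed values, then $y_k$ solves \eqref{eq:sub} and $z_k-B_ks_k=y_k$, so $B_{k+1}$ is Broyden's update. With $\zeta_i:=1-2\sum_{j<i}t_j^2$ we find
\[
B_{2i}=\begin{pmatrix}1&0\\0&\zeta_i\end{pmatrix},\qquad B_{2i+1}=\begin{pmatrix}1&0\\-t_i&\zeta_i-t_i^2\end{pmatrix}.
\]
Thus $B_k$ is invertible for $k<N$, while $f(x_N)=x_N$ is not in the range of $B_N$. Subproblem $N$ has no solution.

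For $k<N$, both $x_k$ and $f_k$ have first coordinate $\sigma_k$. Their second coordinates are at most $3|\phi_k|\sigma_k$ and $2|\phi_k|\sigma_k$ in absolute value. Hence $x_0,\dots,x_N\in C$, $\|x_{k+1}\|\le\|x_k\|/2$, and
\[
\|f_k-x_k\|\le5\epsilon\sigma_k\omega(\sigma_k)\le c_0\|x_k\|\,\omega(\|x_k\|).
\]
Each $y_k$ is a nonzero multiple of $e_2$, so it lies outside $C$ and outside the interpolation balls.

Finally, $\|y_k\|\le2\epsilon\sqrt{\theta_k}\sigma_k=8\epsilon\sigma_{k+1}$. Therefore $x_{k+1}-y_k=\sigma_{k+1}(e_1+\xi e_2)$ with $|\xi|\le11\epsilon\le1$. This vector has nonnegative inner product with every $z\in C$, so
\[
\langle y_k-x_{k+1},z-x_{k+1}\rangle\le\langle x_{k+1}-y_k,x_{k+1}\rangle\le2\sigma_{k+1}^2\le\theta_k\|s_k\|^2 .
\]
Thus $x_{k+1}\in P_C(y_k,x_k,\theta_k)$, as Step 2 requires.
\end{proof}

Our last result shows that \eqref{eq:l2} is the optimal rate, even under the hypotheses of \cite{SFS}. We state it for $n=2$. Adding coordinates on which $f+F$ is the identity gives every $n\ge2$.

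\begin{theorem}\label{th:rate}
Let $t_k>0$ satisfy $\sum_kt_k^2<\infty$, and let $C=\R^2$ and $f(x)=x/2$. There is a monotone Lipschitz map $F:\R^2\to\R^2$ such that $f+F$ is strongly metrically regular at $0$ for $0$ with $\kappa=3/2$, and Algorithm~\ref{alg} has an infinite run $x_k\to0$ with $\|B_k-f'(0)\|\le1/8$ for all $k$ and
\[
\|x_{k+1}\|\ge t_k\|x_k\|\qquad\mbox{for all large }k .
\]
\end{theorem}
\begin{proof}
Choose $\tau_k>0$ with $\sum_k\tau_k^2\le1/100$ and $\tau_k=40t_k$ for large $k$. Put $\phi_{-1}:=0$ and $\phi_k:=(-1)^k\tau_k$. Starting from $a_0:=1/8$ and $\xi_0:=1$, define
\[
a_{k+1}:=a_k\frac{1+\phi_{k-1}\phi_k}{1+\phi_k^2},\qquad\mu_k:=a_k(\phi_k-\phi_{k-1}),\qquad\xi_{k+1}:=\frac{\mu_k}{1+\mu_k}\,\xi_k .
\]
Since $1-|\phi_{k-1}\phi_k|-\phi_k^2\le a_{k+1}/a_k\le1$, we have $1/10\le a_k\le1/8$. The signs of $\phi_k$ alternate, so $\tau_k/10\le|\mu_k|\le1/40$ and $0<|\xi_{k+1}|\le|\xi_k|/4$. Put
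\[
\eta_k:=-\sum_{j\ge k}\phi_j(\xi_{j+1}-\xi_j),\qquad x_k:=(\xi_k,\eta_k).
\]
Then $|\eta_k|\le|\xi_k|/6$ and $s_k:=x_{k+1}-x_k=(\xi_{k+1}-\xi_k)(e_1+\phi_ke_2)$.

The line through any two of the points $0,x_0,x_1,\dots$ has slope at most $\frac16\cdot\frac54\cdot\frac43<\frac12$ in absolute value. Hence some $\frac12$-Lipschitz function $\psi:\R\to\R$ satisfies $\psi(0)=0$ and $\psi(\xi_k)=\eta_k$. Define $F(\xi,\eta):=\frac12(\xi,\eta)-\psi(\xi)e_2$. This map is monotone and Lipschitz, and $H(\xi,\eta)=(\xi,\eta-\psi(\xi))$ is a bijection with a $\frac32$-Lipschitz inverse.

Let $E_k:=a_ke_1(e_2-\phi_{k-1}e_1)^\top$ and $B_k:=\frac12I+E_k$. The recursion for $a_k$ says that $E_{k+1}=E_k(I-s_ks_k^\top/\|s_k\|^2)$. Since $f$ is linear, this is Broyden's update, and it gives $\|E_k\|\le\|E_0\|=1/8$. Furthermore,
\[
H(x_{k+1})+E_ks_k=\big(\xi_{k+1}+\mu_k(\xi_{k+1}-\xi_k)\big)e_1=0 .
\]
So $x_{k+1}$ solves \eqref{eq:sub}, and it is the only solution because $\kappa\|E_k\|<1$. Finally,
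\[
\frac{\|x_{k+1}\|}{\|x_k\|}\ge\frac{|\xi_{k+1}|}{2|\xi_k|}\ge\frac{|\mu_k|}4\ge\frac{\tau_k}{40}.\qedhere
\]
\end{proof}

\begin{remark}
Every sufficiently late tail of this run is covered by Theorem~\ref{th:main}. Taking $t_k=1/(\sqrt k\log k)$ for $k\ge2$ shows that $\sqrt k$ in \eqref{eq:r} cannot be replaced by a higher power of $k$. For this choice the errors decay more slowly than $1/k!$, so the convergence is not $m$-step quadratic for any $m$.
\end{remark}

\section{Conclusions}\label{sec:end}

For concave moduli, nonincreasing tolerances and $n\ge2$, condition \eqref{eq:D} is the exact smoothness requirement for local convergence of the Broyden secant-type method on differentiable problems. The bounds \eqref{eq:one} and the rate \eqref{eq:l2} are also optimal. Two questions remain. We do not claim that the restriction on $\nu>0$, which measures the nondifferentiability of $g$, is optimal. Also, at a nonisolated solution the selection \eqref{eq:adm} refers to $x_*$, as does the selection in \cite{SFS}, and a computable rule with the same guarantees would be useful.

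\end{document}
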